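# A SHORT PROOF OF MESH INDEPENDENCE FOR SEMISMOOTH NEWTON METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hintermüller and Ulbrich proved that the semismooth Newton method for a class of box-constrained variational inequalities in $L^2$ attains any prescribed q-linear rate on balls whose radius is the same for all sufficiently fine meshes. Their hypotheses are strict complementarity, convergence of the discretization, uniform $L^2$-to-$L^p$ Lipschitz continuity ($p>2$) and uniform linear approximation of the smooth part, and uniformly bounded inverses of the Newton operators. We give a short, self-contained proof under the same hypotheses. Along one sequence in which mesh size and error tend to zero together, the linearization error of the projection is eventually zero at almost every point. Hölder's inequality and dominated convergence then give the result.

**Key words.** Variational inequalities, semismooth Newton method, mesh independence, strict complementarity, superposition operator.

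**AMS subject classifications.** 65J15, 65K10, 49M25, 90C33.

## 1. Introduction.

We consider Newton's method for the nonsmooth equation

$$G(y):=\lambda y-\phi(-A(y))=0,\qquad G:L^2(\Omega)\to L^2(\Omega), \tag{1.1}$$

and for its discretizations. The set $\Omega\subset\mathbb R^n$ is measurable with $0<|\Omega|<\infty$, the real constants satisfy $\lambda>0$ and $\alpha<\beta$, and the projection

$$\phi(t)=\max\{\lambda\alpha,\min\{t,\lambda\beta\}\}$$

acts pointwise. The operator $A:L^2(\Omega)\to L^2(\Omega)$ is continuously Fréchet differentiable and takes values in $L^p(\Omega)$ for a fixed $p\in(2,\infty)$. With $F(y)=A(y)+\lambda y$, equation (1.1) is the projection form of the variational inequality

$$y\in Y_{\rm ad},\qquad (F(y),v-y)_{L^2}\ge0\quad\forall\,v\in Y_{\rm ad},$$

where $Y_{\rm ad}=\{v\in L^2(\Omega):\alpha\le v\le\beta\text{ a.e.}\}$. Optimality conditions for control constrained elliptic problems are the standard example. Throughout, $\|\cdot\|$ denotes the $L^2$-norm or the induced operator norm.

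The function $\phi$ is affine on each of the three open intervals that form $\mathbb R\setminus\{\lambda\alpha,\lambda\beta\}$. On these intervals Clarke's differential $\partial\phi$ consists of the slope, which is $0$ or $1$. At the two kinks it equals $[0,1]$. As in [8, 12], we put

$$\partial G(y)=\{\lambda I+D\,A'(y): D\in L^\infty(\Omega),\ D(x)\in\partial\phi(-A(y)(x))\text{ a.e.}\}$$

and study the following iteration.

ALGORITHM 1.1. Given $y^0\in L^2(\Omega)$, repeat for $k=0,1,\dots$:

1. Terminate if $G(y^k)=0$.
2. Select $M_k\in\partial G(y^k)$.
3. Set $y^{k+1}=y^k-M_k^{-1}G(y^k)$.

For smooth equations, mesh independence of Newton's method is treated in [1, 15], and for generalized equations with smooth data in [3]. Local superlinear convergence of Algorithm 1.1 at a regular solution goes back to [6, 12]. Applied to each discretization separately, that theory gives a radius of convergence which may shrink with the mesh. Hintermüller and Ulbrich [8] showed that under strict complementarity and suitable uniformity assumptions it does not. Their result was carried over to mixed control-state constraints in [5, 7]. Ulbrich [13], [14, Chapter 6] developed it further and obtained mesh-independent orders of convergence under a quantitative form of strict complementarity; see also [9, Remark 3.4]. For problems outside this class, such as obstacle problems, iteration counts can grow under refinement [10].

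The core of [8] is a semismoothness estimate that is uniform in the mesh size. It is derived there by comparing level sets of a continuous and a discrete complementarity function. The derivation uses two applications of Chebyshev's inequality, two three-way case distinctions, an $L^p$-bound for the discrete derivatives, and a chain of six auxiliary parameters.

The purpose of this paper is to prove that estimate, and with it the main theorem of [8], without any of these devices. We compare the discrete arguments of $\phi$ directly with the single function $-A(\bar y)$, where $\bar y$ solves (1.1). By strict complementarity this function avoids the kinks almost everywhere, and near any other point the linearization of $\phi$ is exact.

The tools are not new. Passing to an a.e. convergent subsequence and then applying dominated convergence and Hölder's inequality is the classical way to differentiate superposition operators [4]. Its use for semismoothness at a *fixed* base point is the closest precedent for our argument; see Schiela [11] and the exposition in [2, Chapter 14]. Gaining a small factor from Hölder's inequality on a small set is also part of [8, 12]. What we add is the observation that, under strict complementarity, the base point may *move* along the sequence at no cost, so that one sequence handles all meshes. Our detailed comparison is with the preprint version of [8], whose numbering we use. We have not compared the argument line by line with the later treatments [5, 7, 13, 14].

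Section 2 describes the discrete problems. Section 3 contains the complete proofs of uniform semismoothness and mesh independence. In section 4 we verify the invertibility hypothesis under coercivity, which gives the variant [8, Theorem 4.3].

## 2. Discretization.

Let $h$ range over a set of positive mesh sizes accumulating at $0$. Let $Y_h\subset L^2(\Omega)$ be the space of functions that are constant on each cell of a finite subdivision $\mathcal T_h$ of $\Omega$, equipped with the $L^2$-norm. Given a continuously differentiable operator $A_h:Y_h\to Y_h$, we write $F_h=A_h+\lambda I$ and

$$G_h(y)=\lambda y-\phi(-A_h(y)), \tag{2.1}$$

$$\partial G_h(y)=\{\lambda I+D\,A_h'(y): D\in Y_h,\ D(x)\in\partial\phi(-A_h(y)(x))\text{ a.e.}\}. \tag{2.2}$$

ALGORITHM 2.1. Given $y_h^0\in Y_h$, repeat for $k=0,1,\dots$:

1. Terminate if $G_h(y_h^k)=0$.
2. Select $M_{hk}\in\partial G_h(y_h^k)$.
3. Set $y_h^{k+1}=y_h^k-M_{hk}^{-1}G_h(y_h^k)$.

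Following [8, Remark 3.4], we let the index $h=0$ stand for the continuous problem, with $Y_0=L^2(\Omega)$ and $A_0=A$. For $h=0$, Algorithm 2.1 is then Algorithm 1.1.

## 3. Mesh-Independence.

Fix solutions $\bar y=\bar y_0\in L^2(\Omega)$ of $G(\bar y)=0$ and $\bar y_h\in Y_h$ of $G_h(\bar y_h)=0$. The following two assumptions are those of [8].

ASSUMPTION 3.1 (Strict complementarity). We have $\min\{\bar y-\alpha,\beta-\bar y\}+|F(\bar y)|>0$ a.e. in $\Omega$.

ASSUMPTION 3.2. There are $h_0,\delta_0,L>0$ and a function $\rho:[0,\delta_0)\to[0,\infty)$ with $\rho(t)/t\to0$ as $t\to0^+$ such that the following hold.

1. As $h\to0^+$, we have $\|\bar y_h-\bar y\|\to0$ and
$$\|A_h(\bar y_h)-A(\bar y)\|_{L^p}\to0. \tag{3.1}$$
2. For $0\le h\le h_0$ and $y^1,y^2\in Y_h$ with $\|y^i-\bar y_h\|\le\delta_0$,
$$\|A_h(y^2)-A_h(y^1)\|_{L^p}\le L\|y^2-y^1\|. \tag{3.2}$$
3. For $0\le h\le h_0$ and $s\in Y_h$ with $\|s\|<\delta_0$,
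$$\|A_h(\bar y_h+s)-A_h(\bar y_h)-A_h'(\bar y_h+s)s\|\le\rho(\|s\|). \tag{3.3}$$

We first establish uniform semismoothness, which is [8, Theorem 3.3].

THEOREM 3.3. *Let Assumptions 3.1 and 3.2 hold. For every $\gamma>0$ there are $\delta'\in(0,\delta_0]$ and $h'\in(0,h_0]$ such that*

$$\|G_h(\bar y_h+s)-G_h(\bar y_h)-Ms\|\le\gamma\|s\| \tag{3.4}$$

*for all $0\le h\le h'$, all $s\in Y_h$ with $\|s\|\le\delta'$, and all $M\in\partial G_h(\bar y_h+s)$.*

REMARK 3.4. The case $h=0$ is the semismoothness of $G$ at $\bar y$, which is therefore proved here and not quoted. The proof does not use $\|\bar y_h-\bar y\|\to0$, and it needs (3.2) only for $y^1=\bar y_h$.

### 3.1. Proof of Theorem 3.3.

Put $z=-A(\bar y)$, so that $\lambda\bar y=\phi(z)$. Wherever $z(x)\in\{\lambda\alpha,\lambda\beta\}$, we have $\lambda\bar y(x)=z(x)$, that is, $\bar y(x)\in\{\alpha,\beta\}$ and $F(\bar y)(x)=0$. Assumption 3.1 thus gives

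$$z(x)\notin\{\lambda\alpha,\lambda\beta\}\quad\text{for a.e. }x\in\Omega. \tag{3.5}$$

Suppose that the theorem fails for some $\gamma$. Then (3.4) is violated along a sequence $(h_j,s_j,M_j)$ with $0\le h_j\le h_0$, $0<\|s_j\|<\delta_0$, $h_j\to0$ and $\|s_j\|\to0$. Write $M_j=\lambda I+D_jA'_{h_j}(\bar y_{h_j}+s_j)$ as in (2.2), and set

$$u_j=-A_{h_j}(\bar y_{h_j}),\qquad v_j=-A_{h_j}(\bar y_{h_j}+s_j),\qquad r_j=\phi(v_j)-\phi(u_j)-D_j(v_j-u_j).$$

By (2.1), the remainder in (3.4) equals

$$D_j\big[A_{h_j}(\bar y_{h_j}+s_j)-A_{h_j}(\bar y_{h_j})-A'_{h_j}(\bar y_{h_j}+s_j)s_j\big]-r_j .$$

Since $0\le D_j\le1$, we obtain from (3.3) that

$$\gamma\|s_j\|<\rho(\|s_j\|)+\|r_j\|. \tag{3.6}$$

By (3.1) and (3.2), both $u_j$ and $v_j$ converge to $z$ in $L^p(\Omega)$. After passing to a subsequence, both converge a.e. By (3.5), for a.e. $x$ the value $z(x)$ lies in an open interval on which $\phi$ is affine. For all large $j$, depending on $x$, this interval contains $u_j(x)$ and $v_j(x)$. Then $D_j(x)$ is the slope of $\phi$ there, and $r_j(x)=0$. Hence the indicator function $\chi_j$ of $\{r_j\ne0\}$ tends to $0$ a.e.

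Both $\phi(v_j)-\phi(u_j)$ and $D_j(v_j-u_j)$ lie between $0$ and $v_j-u_j$, so $|r_j|\le\chi_j|v_j-u_j|$. Define $q<\infty$ by $1/q=1/2-1/p$. Hölder's inequality and (3.2) give

$$\|r_j\|\le\|\chi_j\|_{L^q}\|v_j-u_j\|_{L^p}\le L\|\chi_j\|_{L^q}\|s_j\|. \tag{3.7}$$

Since $|\Omega|<\infty$, dominated convergence yields $\|\chi_j\|_{L^q}\to0$. Dividing (3.6) by $\|s_j\|$, we arrive at the contradiction

$$0<\gamma<\frac{\rho(\|s_j\|)}{\|s_j\|}+L\|\chi_j\|_{L^q}\to0. \qquad\square$$

REMARK 3.5. Explicit constants are not needed below, but they can be recovered. Take $0\le h\le h_0$, $\|s\|<\delta_0$ and $M\in\partial G_h(\bar y_h+s)$, and define $u,v,r$ as above. Put

$$d=\operatorname{dist}(z,\{\lambda\alpha,\lambda\beta\}),\qquad w=|u-z|+|v-u|,\qquad t=\|A_h(\bar y_h)-A(\bar y)\|_{L^p}+L\|s\|.$$

Then $r=0$ on $\{w<d\}$, and $\|w\|_{L^p}\le t$. For every $\tau>0$, Chebyshev's inequality gives $|\{r\ne0\}|\le|\{d\le\tau\}|+(t/\tau)^p$. As in (3.6) and (3.7), the left-hand side of (3.4) is therefore at most

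$$\rho(\|s\|)+L\big(|\{d\le\tau\}|+(t/\tau)^p\big)^{1/q}\|s\|.$$

We now turn to the main result, [8, Theorem 3.6]. For $h\ge0$ and $y$ near $\bar y_h$, let $S_h(y)\subset\partial G_h(y)$ be an arbitrary nonempty set from which the Newton operator is selected. In [8] the continuous and the discrete inverses have separate bounds and radii. Taking the larger bound and the smaller radius gives hypothesis (3.8) below.

THEOREM 3.6. *Let Assumptions 3.1 and 3.2 hold. Suppose there are $\kappa,\delta_1>0$ and $h_1\in(0,h_0]$ such that, for $0\le h\le h_1$ and $s\in Y_h$ with $\|s\|\le\delta_1$,*

$$\text{every }M\in S_h(\bar y_h+s)\text{ is invertible on }Y_h\text{ with }\|M^{-1}\|\le\kappa. \tag{3.8}$$

*Then for every $\theta\in(0,1)$ there are $\bar\delta,\bar h>0$ with the following property. If $0<h\le\bar h$ and $\max\{\|y^0-\bar y\|,\|y_h^0-\bar y_h\|\}\le\bar\delta$, then Algorithms 1.1 and 2.1, with any choices $M_k\in S_0(y^k)$ and $M_{hk}\in S_h(y_h^k)$, are well defined, and all their steps satisfy*

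$$\|y^{k+1}-\bar y\|\le\theta\|y^k-\bar y\|,\qquad \|y_h^{k+1}-\bar y_h\|\le\theta\|y_h^k-\bar y_h\|. \tag{3.9}$$

*They can terminate only at $\bar y$ and $\bar y_h$, respectively.*

*Proof.* This is the usual Newton estimate. Take $\delta'$ and $h'$ from Theorem 3.3 with $\gamma=\theta/\kappa$, and set $\bar\delta=\min\{\delta',\delta_1\}$ and $\bar h=\min\{h',h_1\}$. Let $0\le h\le\bar h$, let $y=\bar y_h+s\in Y_h$ with $\|s\|\le\bar\delta$, and let $M\in S_h(y)$. Since $G_h(\bar y_h)=0$,

$$\|y-M^{-1}G_h(y)-\bar y_h\|=\|M^{-1}(G_h(y)-G_h(\bar y_h)-Ms)\|\le\kappa\gamma\|s\|=\theta\|s\|.$$

So the next iterate stays in the ball of radius $\bar\delta$ about $\bar y_h$, and (3.9) follows by induction. If $G_h(y)=0$, the same estimate reads $\|s\|\le\theta\|s\|$, whence $y=\bar y_h$. $\square$

REMARK 3.7. Assumption 3.1 cannot be omitted. Let $\Omega=(0,1)$, $\lambda=\beta=1$, $\alpha=0$, and $A_h(y)=h+\int_0^1y\,dx$ for $0\le h<1$. Then $\bar y_h=0$, Assumption 3.2 holds with $L=1$ and $\rho=0$, and (3.8) holds by Theorem 4.1 below. Assumption 3.1 fails. For $h>0$, the starting point $y_h^0=-2h$ gives $G_h(y_h^0)=-3h$, $D=1$ and $y_h^1=-h/2$. Thus for $\theta<1/4$ no radius $\bar\delta$ works for all small $h$, although each $G_h$ is semismooth.

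## 4. Sufficient Conditions for Regularity.

Hypothesis (3.8) follows from uniform coercivity and boundedness of the derivatives; compare [8, Theorem 4.1], where $D$ is restricted to the values $0$ and $1$. We use a standard symmetrization together with the Sherman–Morrison–Woodbury identity, which covers all admissible $D$.

THEOREM 4.1. *Let $h\ge0$, $y\in Y_h$ and $c,N>0$ satisfy $\|A_h'(y)\|\le N$ and $(v,F_h'(y)v)_{L^2}\ge c\|v\|^2$ for all $v\in Y_h$. Then every $M\in\partial G_h(y)$ is invertible, and*

$$\|M^{-1}\|\le\frac1\lambda\Big(1+\frac{N}{\min\{\lambda,c\}}\Big).$$

*Proof.* Write $M=\lambda I+DA_h'(y)$. Multiplication by $\sqrt D$ is a self-adjoint operator $T$ on $Y_h$ with $\|T\|\le1$. Put $Q=TA_h'(y)$, so that $M=\lambda I+TQ$. The operator

$$B=\lambda I+QT=\lambda(I-T^2)+TF_h'(y)T$$

satisfies

$$(v,Bv)_{L^2}\ge\lambda(\|v\|^2-\|Tv\|^2)+c\|Tv\|^2\ge\min\{\lambda,c\}\|v\|^2 .$$

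By the Lax–Milgram lemma, $B$ is invertible with $\|B^{-1}\|\le1/\min\{\lambda,c\}$. From $MT=TB$ and $QM=BQ$ we see that $\lambda^{-1}(I-TB^{-1}Q)$ is a two-sided inverse of $M$. The bound follows from $\|Q\|\le N$. $\square$

This yields the form of mesh independence stated in [8, Theorem 4.3].

COROLLARY 4.2. *Let Assumptions 3.1 and 3.2 hold, let $(v,F'(\bar y)v)_{L^2}\ge c\|v\|^2$ for some $c>0$ and all $v\in L^2(\Omega)$, and assume (3.8) for $0<h\le h_1$ only. Then the conclusion of Theorem 3.6 holds with $S_0=\partial G$.*

*Proof.* By continuity of $A'$, there is a ball about $\bar y$ on which $F'$ is coercive with constant $c/2$ and $\|A'\|\le\|A'(\bar y)\|+1$. After decreasing $\delta_1$ and increasing $\kappa$, Theorem 4.1 gives (3.8) for $h=0$, and Theorem 3.6 applies. $\square$
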